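# When Does the Sigmoid Loss Create a Linear Modality Gap? A Sharp Threshold at $t=2\log N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sigmoid loss of SigLIP is a standard objective for multi-modal contrastive learning. For $N$ pairs in dimension $d\ge N$, Lee, Chang and Sohn showed that it is minimized within their double-Constant Embedding Model (CCEM), in which one modality is a translate of the other. We ask whether the two modalities stay on opposite sides of a hyperplane when the sphere is crowded. We fix $d$, let $N\to\infty$, and set the temperature and the bias to $\tau\log N$ with $\tau>1/2$. First, we introduce a layered embedding model and prove that it contains every limit of global minimizers. Second, for every sufficiently large $d$ we find a sharp threshold at $\tau=2$, where positive pairs are $60^\circ$ apart. For $\tau\le2$ the minimizers converge to a continuous CCEM, while for $\tau>2$ every hyperplane misclassifies the modality of a positive fraction of the embeddings. Third, as $\tau\to\infty$ the modalities remain disjoint but interleave so finely that a linear probe does no better than chance.

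## 1 Introduction

Contrastive learning (CL) trains encoders that bring two views of one object together and push views of different objects apart. CLIP (Radford et al., 2021) does this for images and captions with the InfoNCE loss, and SigLIP (Zhai et al., 2023) does it with the sigmoid loss. Both models show a *modality gap*: image embeddings and text embeddings occupy linearly separable regions (Liang et al., 2022; Bangachev et al., 2025).

Lee et al. (2024) solved the embedding problem for the sigmoid loss when $d\ge N$. Their optimum, the CCEM, puts the two modalities on parallel copies of a simplex. When the temperature $t$ equals the bias, it is antipodal below $t\approx\frac12\log N$ and perfectly aligned above $t\approx\log N$. In this solution, any misalignment of positive pairs is a translation along one direction.

However, the loss only asks each embedding to keep its distance from the other modality. Alternating stripes would meet this request as well as two half-spaces do. When does the loss prefer a single linear gap, and when does it interleave the modalities?

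**Our Contributions.** We answer this question for fixed $d$ and $t=\tau\log N$, the scale of the two thresholds above.

- We define the *layered embedding model*, whose members carry a curvature-weighted area. Every limit of minimizers belongs to the model, and its area controls the constant term of the optimal loss (Theorem 1).
- For all sufficiently large $d$, the minimizers converge to a CCEM if and only if $\tau\le2$. The same condition characterizes asymptotic linear separability (Theorem 2). The proof rests on a new sharp geometric inequality (Theorem 3).
- In every dimension $d\ge3$, the CCEM fails for $\tau>2$, and the error of the best linear probe tends to $1/2$ as $\tau\to\infty$ (Theorem 4).

## 2 Related Works

**Analysis on Geometry of Embeddings.** The exact solutions of Lee et al. (2024, 2025) need $d\ge N-1$ or $d\ge N$. For fixed $d$ and $N\to\infty$, Wang and Isola (2020) show that InfoNCE favors aligned and uniform embeddings. In our regime, minimizers of the sigmoid loss concentrate on sets of codimension one instead.

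**Analysis on the Modality Gap.** The closest result is by Bangachev et al. (2025). They prove linear separation of zero-loss configurations with $N>d$, provided that positive pairs have positive inner products and negative pairs have negative ones. In our limits the largest cross-modal inner product is $1-1/\tau$, so negative signs are guaranteed only for $\tau<1$. We prove that separation persists up to inner product $1/2$ and fails beyond it. Other recent explanations of the gap use training dynamics (Chowers et al., 2026) or heterogeneous data (Cai et al., 2026).

**Geometric Tools.** Our area is an analogue of the pseudo-Riemannian volume of Kim et al. (2010), from whom we borrow the step of bounding it by an average of two Jacobians. Léger and Vialard (2023) connected that geometry with Laplace's method. Our local coordinates are those of Minty, as used by McCann et al. (2012). Applying the Blaschke–Santaló inequality in a suitably centered chart of the sphere goes back to Gao et al. (2003). For positive pairs at $90^\circ$, our area is an $L_p$-floating area of Besau and Werner (2024). Their inequalities concern convex bodies, and convexity is lost below $90^\circ$. Layers formed by two species tied by a transport cost also occur in the membrane model of Peletier and Röger (2009).

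## 3 Problem Setup

### 3.1 Backgrounds

Fix $d\ge3$ and put $n=d-2$. Let $S\subset\mathbb R^d$ be the unit sphere, with geodesic distance $\operatorname{dist}$ and volume $|\cdot|$. Let $\omega$ be the area of the unit $n$-sphere. For $u_i,v_i\in S$, the sigmoid loss with bias equal to the temperature $t$ is

$$\mathcal L=\frac1N\sum_i\log\big(1+e^{D(u_i,v_i)}\big)+\frac1N\sum_{i\ne j}\log\big(1+e^{-D(u_i,v_j)}\big),\qquad D(u,v)=t(1-\langle u,v\rangle).$$

Let $\mu_N$ be the empirical measure of the pairs $(u_i,v_i)$. Since $\log(1+e^x)=x+\log(1+e^{-x})$,

$$\mathcal L=\int D\,d\mu_N+\mathcal E,\qquad \mathcal E=N\iint\log\big(1+e^{-D(u,v')}\big)\,d\mu_N(u,v)\,d\mu_N(u',v').\tag{1}$$

Throughout, $\tau>1/2$ is fixed and

$$t=\tau\log N,\qquad \theta=\arccos\Big(1-\frac1\tau\Big),\qquad \varphi=\frac\theta2,\qquad \ell=\log N-\frac n2\log\frac t{2\pi}.$$

For each $N$, choose any global minimizer and write $\mathcal L_N^\star$ for its loss. An *optimal limit* is a weak subsequential limit of the measures $\mu_N$ of these minimizers.

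**Definition 1.** For $e\in S$ and $\xi\in S\cap e^\perp$, put $\xi^\pm=\cos\varphi\,\xi\pm\sin\varphi\,e$. The *continuous CCEM* $\mu_{e,\theta}$ is the law of $(\xi^+,\xi^-)$ for uniform $\xi$.

This is the model of Lee et al. (2024) with parameter $\delta=\tan\varphi$ and with the simplex replaced by the uniform measure.

**Definition 2.** The *linear probe error* of the chosen minimizer is

$$\operatorname{err}_N=\min_H\frac{\#\{i:u_i\notin H\}+\#\{i:v_i\in H\}}{2N},$$

where $H$ ranges over closed affine half-spaces. A set $\Gamma\subset S\times S$ is *separable* if some nonconstant affine function $f$ satisfies $f(u)\ge0\ge f(v)$ for all $(u,v)\in\Gamma$.

If $\liminf\operatorname{err}_N=0$, then some optimal limit has separable support, as one sees by passing to a convergent subsequence of half-spaces.

### 3.2 Skeleton of This Paper

Sec. 4 introduces the layered model and relates the loss to an area. Sec. 5 determines when the CCEM has the largest area and derives the threshold. The longer proofs are in the appendix.

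**Remark 1.** Our results concern free embeddings with $N\to\infty$ at fixed $d$. They make no claim about dimensions that grow with $N$.

## 4 Layered Embedding Model

The CCEM makes positive similarities equal to one constant and negative similarities equal to another. We keep the first condition and relax the second.

**Definition 3 (Layered Embedding Model).** A *$\theta$-layer* is a nonempty compact set $\Gamma\subset S\times S$ such that

$$\langle u,v\rangle=\cos\theta\quad\text{and}\quad\langle u,v'\rangle\le\cos\theta\qquad\text{for all }(u,v),(u',v')\in\Gamma.$$

We write $A$ and $B$ for its two projections to $S$, so that $\operatorname{dist}(A,B)=\theta$.

### 4.1 Properties and Examples of Layers

Each pair determines orthonormal vectors $m,\nu$ such that the arc $\gamma_s=\cos s\,m+\sin s\,\nu$ has endpoints $u=\gamma_\varphi$ and $v=\gamma_{-\varphi}$. Let $\Sigma$ be the set of midpoints $m$.

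**Proposition 1.** *Let $\Gamma$ be a $\theta$-layer.*

*(a) A pair is determined by its midpoint, and $\Sigma$ lies in a $C^{1,1}$ hypersurface of $S$ with normal $\nu$. At $\mathcal H^n$-almost every point of $\Sigma$, the principal curvatures satisfy $|k_j|\le\cot\varphi$. We can therefore define a finite measure on $\Gamma$, its **area**, by*

$$dF=\sqrt{J(\varphi)J(-\varphi)}\;d\mathcal H^n(m),\qquad J(s)=\prod_{j=1}^n(\cos s+k_j\sin s).$$

*(b) Let $E\subset\Gamma$ be Borel and $0\le s_0<s_1\le\varphi$. Let $X_\pm$ consist of the points $\gamma_{\pm s}$, $s_0<s<s_1$, of the pairs in $E$. Then $X_+$ and $X_-$ are disjoint, and*

$$F(E)\le\Big(\frac{\cos\varphi}{\cos s_1}\Big)^n\frac{\sqrt{|X_+||X_-|}}{s_1-s_0}.\tag{2}$$

*In particular, $\theta F(E)$ is at most the volume swept by the arcs of $E$.*

*Proof.* See Appendix A.1. ∎

**Example 1 (Stacks).** Fix a pole $e$ and latitudes $\psi_1<\dots<\psi_k$ with $|\psi_j|+\varphi<\pi/2$ and $\psi_{j+1}-\psi_j>\theta$. On every meridian, the $j$-th *sheet* has a pair with $u$ at latitude $\psi_j+(-1)^j\varphi$ and $v$ at latitude $\psi_j-(-1)^j\varphi$. Neighboring sheets face each other with the same modality, so their union is a $\theta$-layer, which we call a *stack*. The $j$-th sheet has area

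$$F_j=\omega\big(\cos(\psi_j+\varphi)\cos(\psi_j-\varphi)\big)^{n/2}.$$

A single sheet at latitude $0$ is the support of a continuous CCEM. Its area is

$$F_0=\omega\cos^n\varphi.$$

If $\theta<60^\circ$, a further sheet fits near each pole, so some stack has area greater than $F_0$.

### 4.2 Optimal Embeddings are Layered

**Theorem 1.** *Let $\mu$ be an optimal limit. Then $\Gamma=\operatorname{supp}\mu$ is a $\theta$-layer with $F(\Gamma)>0$. Along the subsequence defining $\mu$, every stack $\Gamma'$ satisfies*

$$1-\log F(\Gamma)+\operatorname{KL}\Big(\mu\,\Big\|\,\frac F{F(\Gamma)}\Big)\le\liminf(\mathcal L^\star_N-\ell)\le\limsup(\mathcal L_N^\star-\ell)\le1-\log F(\Gamma').$$

Thus positive pairs settle at the angle $\theta$, and an optimal limit has at least as much area as any stack. The theorem follows from a lower bound and a construction.

**Lemma 1.** *Consider any embeddings with $\mu_N\to\mu$ and $\mathcal L\le\ell+O(1)$. Then $\Gamma=\operatorname{supp}\mu$ is a $\theta$-layer with $F(\Gamma)>0$,*

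$$\int|D-\ell|\,d\mu_N+\int(\ell-D)_+^2\,d\mu_N=O(1),\tag{3}$$

*and $\liminf(\mathcal L-\ell)\ge1-\log F(\Gamma)+\operatorname{KL}(\mu\|F/F(\Gamma))$.*

*Proof.* See Appendix A.2. ∎

**Lemma 2.** *Let $\Gamma'$ be a stack and $0<\alpha\le1$. There are $\lfloor\alpha N\rfloor$ pairs within distance $o(1)$ of $\Gamma'$ such that $D(u_i,v_i)=\ell+\log(\alpha/F(\Gamma'))$ for each $i$, and $\frac1N\sum_{i,j}e^{-D(u_i,v_j)}\le\alpha+o(1)$.*

*Proof.* See Appendix A.3. ∎

**Proof of Theorem 1.** Eq. (1) and Lemma 2 with $\alpha=1$ give the last inequality. Hence Lemma 1 applies to the minimizers and gives the remaining claims. ∎

## 5 Embedding Learned by Sigmoid Loss

### 5.1 The Sharp Threshold

**Theorem 2 (Threshold for a linear modality gap).** *There is an absolute constant $d_0$ such that the following holds for every fixed $d\ge d_0$.*

*(a) If $1/2<\tau\le2$, every optimal limit equals $\mu_{e,\theta}$ for some $e$. Moreover, $\operatorname{err}_N\to0$ and*

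$$\mathcal L_N^\star=\log N-\frac{d-2}2\log\frac{(2\tau-1)\log N}{4\pi}+1-\log\omega+o(1).$$

*(b) If $\tau>2$, no optimal limit has separable support, and $\liminf\operatorname{err}_N>0$.*

**Remark 2.** In the CCEM, each pole is at angle $90^\circ-\theta/2$ from the nearer modality. The other modality can move in once this angle exceeds $\theta$, that is, once $\theta<60^\circ$ or $\tau>2$. The difficulty is to prove that no other rearrangement helps earlier, and that no separable rearrangement keeps up afterwards. The next inequality supplies both facts down to $45^\circ$.

**Theorem 3.** *Let $d\ge d_0$ and let $\Gamma$ be a $\theta$-layer. Suppose that either*

*(i) $\theta\ge60^\circ$, or*

*(ii) $45^\circ\le\theta<60^\circ$ and $\Gamma$ is separable.*

*Then $F(\Gamma)\le F_0$. If equality holds, then $F=F_0\,\mu_{e,\theta}$ for some $e$.*

*Proof.* See Appendix A.4. ∎

**Proof of Theorem 2.** Let $\mu$ be an optimal limit with support $\Gamma$.

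If $\tau\le2$, then $\theta\ge60^\circ$. Apply Theorem 1 with $F(\Gamma')=F_0$. By Theorem 3(i), all its inequalities are equalities and the KL term vanishes. Hence $\mu=\mu_{e,\theta}$, the half-space $\{\langle\cdot,e\rangle\ge0\}$ has vanishing error, and $\mathcal L_N^\star-\ell\to1-\log F_0$. Every subsequence has a further subsequence of this kind, and $\cos^2\varphi=1-1/(2\tau)$. This proves (a).

If $2<\tau\le2+\sqrt2$, then $45^\circ\le\theta<60^\circ$. Example 1 and Theorem 1 give $F(\Gamma)>F_0$, so $\Gamma$ is not separable by Theorem 3(ii). Larger $\tau$ is covered by Theorem 4(b) below. ∎

### 5.2 Interleaving in Every Dimension

**Theorem 4.** *Fix any $d\ge3$.*

*(a) If $\tau>2$, the gap vector $u-v$ is not constant under any optimal limit.*

*(b) If $\tau>2+\sqrt2$, no optimal limit has separable support.*

*(c) $\lim_{\tau\to\infty}\liminf_{N\to\infty}\operatorname{err}_N=1/2$.*

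*Proof.* See Appendix A.5. ∎

For every $\tau$, the two modalities of an optimal limit are at distance $\theta>0$. Part (c) therefore describes a gap that is present but almost invisible to linear probes.

**Remark 3.** Theorem 2 needs a lower bound on $d$. For $\theta<90^\circ$, two sheets at latitudes just beyond $\pm\varphi$ have area close to $2\omega(\cos\theta)^{n/2}$. This exceeds $F_0$ for $d=3$ and $\tau>7/6$, for $d=4$ and $\tau>3/2$, and for $d=5$ and $\tau=2$. Hence $d_0\ge6$.

## 6 Conclusion

We studied global minimizers of the sigmoid loss on a crowded sphere and showed that they form layers governed by a curvature-weighted area. In every sufficiently large fixed dimension, the parallel structure of the CCEM survives exactly up to $t=2\log N$, and so does the linear modality gap. Beyond this point the modalities interleave. We have not computed $d_0$ or identified the optimal layer for $\tau>2$, and the positive error in Theorem 2(b) may be very small when $d$ is large.

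## Appendix A: Proofs

### A.1 Proof of Proposition 1

**(a)** For two pairs of $\Gamma$,

$$\langle u,v'\rangle=\cos\theta-\tfrac12\big(\cos^2\!\varphi\,|m'-m|^2-\sin^2\!\varphi\,|\nu'-\nu|^2\big)+\tfrac12\sin\theta\,\langle\nu+\nu',m'-m\rangle.$$

Exchanging the pairs changes only the sign of the last term. Hence

$$\sin\theta\,|\langle\nu+\nu',m'-m\rangle|\le\cos^2\!\varphi\,|m'-m|^2-\sin^2\!\varphi\,|\nu'-\nu|^2 .$$

So $\nu$ is a $\cot\varphi$-Lipschitz function of $m$, and $|\langle\nu,m'-m\rangle|\le C|m'-m|^2$. Under these two conditions, Whitney's extension theorem provides $f\in C^{1,1}(\mathbb R^d)$ with $f=0$ and $\nabla f=\nu$ on $\Sigma$. Near $\Sigma$, the set $\{f=0\}\cap S$ is the required hypersurface.

Almost every $m\in\Sigma$ is a density point of $\Sigma$ in this hypersurface at which $W=d\nu$ exists as a symmetric operator on $T=\{u,v\}^\perp$. We call such pairs *regular*. At a regular pair, $W$ is determined by $\nu|_\Sigma$, and $\|W\|\le\cot\varphi$.

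**(b)** Suppose that $z$ is interior to the arcs of two pairs. The triangle inequality through $z$ gives $\operatorname{dist}(u,v')+\operatorname{dist}(u',v)\le2\theta$, and each term is at least $\theta$. So the path from $u$ through $z$ to $v'$ is a geodesic of length $\theta$, which forces $v'=v$. Likewise $u'=u$.

Thus $(m,s)\mapsto\gamma_s$ is injective for $|s|<\varphi$. Its Jacobian is $J(s)$, so the area formula gives $|X_\pm|=\int_E\int_{s_0}^{s_1}J(\pm s)\,ds\,d\mathcal H^n$. Moreover,

$$\frac{\sqrt{J(s)J(-s)}}{\cos^ns}=\prod_j(1-k_j^2\tan^2s)^{1/2}\quad\text{is nonincreasing on }[0,\varphi].\tag{4}$$

For $s\in(s_0,s_1)$, the density of $F$ is therefore at most $(\cos\varphi/\cos s_1)^n\sqrt{J(s)J(-s)}$. Averaging over $s$ and applying Cauchy–Schwarz gives (2). The last claim follows by taking $(s_0,s_1)=(0,\varphi)$. ∎

### A.2 Proof of Lemma 1

Constants in this proof may depend on $d$ and $\tau$.

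**Step 1: the support.** Suppose that $\langle u,v'\rangle>\cos\theta$ for some $u\in A$ and $v'\in B$. Neighborhoods of these points carry mass bounded away from zero, and $t(1-\cos\theta)=\log N$. Since $\log(1+x)\ge x/2$ on $[0,1]$, the term $\mathcal E$ is at least a positive power of $N$. This contradicts $\mathcal L=O(\log N)$.

On the other hand, $\int D\,d\mu_N\le\log N+O(1)$ gives $\int\langle u,v\rangle\,d\mu\ge\cos\theta$. Hence $\Gamma$ is a $\theta$-layer.

**Step 2: a local estimate.** Let $(u_0,v_0)$ be any pair at angle $\theta$. Let $P$ be the orthogonal projection onto $T_0=\{u_0,v_0\}^\perp$, let $Q$ be positive definite on $T_0$, and put

$$\zeta=\tfrac12(QPu+Q^{-1}Pv),\qquad\chi=\tfrac12(QPu-Q^{-1}Pv).$$

We claim that for each $\epsilon>0$ there is a neighborhood $O$ of $(u_0,v_0)$ in $S\times S$, called a *chart*, with the following property. Fix a compact subset $Z_0$ of a bounded open set $Z\subset T_0$. Let $R\subset O$ be Borel, with $\zeta(R)\subset Z_0$ and with $D$ varying by at most $2t^{1/4}$ on $R$. Then the contribution $\mathcal E(R)$ of $R\times R$ to $\mathcal E$ satisfies, uniformly in $R$,

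$$\mathcal E(R)\ge\frac{1-o(1)}{(1+\epsilon)^{n/2}\,\mathcal H^n(Z)}\Big(\int_Rw\,d\mu_N\Big)^2,\qquad w=e^{(\ell-D)/2}.\tag{5}$$

To prove this, take two pairs in $O$. Write $\Delta$ for their differences and bars for their averages, and put

$$\alpha=\langle u,v'\rangle-\langle u',v\rangle,\qquad\beta=\langle u',v'\rangle-\langle u,v\rangle.$$

Then $\langle\bar u,\Delta u\rangle=\langle\bar v,\Delta v\rangle=0$, $\langle\bar v,\Delta u\rangle=(\beta-\alpha)/2$ and $\langle\bar u,\Delta v\rangle=(\beta+\alpha)/2$. If $O$ has small diameter $h$, it follows that

$$|(I-P)\Delta u|\le C(|\alpha|+|\beta|+h|P\Delta u|),$$

and likewise for $\Delta v$. We also have $\langle P\Delta u,P\Delta v\rangle=|\Delta\zeta|^2-|\Delta\chi|^2$ and $|P\Delta u|^2+|P\Delta v|^2\le C_Q(|\Delta\zeta|^2+|\Delta\chi|^2)$. For small $h$ we obtain

$$\langle\Delta u,\Delta v\rangle\le(1+\epsilon)|\Delta\zeta|^2+C(\alpha^2+\beta^2),$$

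with $C$ independent of $h$. Next, symmetrizing the kernel gives the identity

$$\frac N2\big(e^{-D(u,v')}+e^{-D(u',v)}\big)=\Big(\frac t{2\pi}\Big)^{n/2}ww'\,e^{-t\langle\Delta u,\Delta v\rangle/2}\cosh\frac{t\alpha}2 .$$

Since $\log\cosh x\ge\frac13\min(x^2,|x|)$, we have $\cosh(t\alpha/2)\ge e^{Ct\alpha^2/2}$ for small $h$ and large $t$. On $R\times R$ we have $t\beta^2\le4t^{-1/2}$. On $O\times O$ we have $\log(1+e^{-D(u,v')})=(1-o(1))e^{-D(u,v')}$.

Let $\varrho$ be the image of $w\mu_N|_R$ under $\zeta$, and let $g$ be the Gaussian density on $T_0$ with covariance $I/(2(1+\epsilon)t)$. The preceding estimates give

$$\mathcal E(R)\ge(1-o(1))(1+\epsilon)^{-n/2}\|\varrho*g\|_2^2 .$$

All but an $o(1)$ fraction of the mass of $\varrho*g$ lies in $Z$. Cauchy–Schwarz on $Z$ now yields (5).

**Step 3: proof of (3).** For some $a>0$, finitely many charts with $Q=I$ and $\epsilon=1$ cover all pairs with $|\langle u,v\rangle-\cos\theta|\le a$. By (5), in each chart the set $\{k\le\ell-D<k+1\}$ has mass at most $Ce^{-k/2}\sqrt{\mathcal E}$.

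Every other pair with $D\le\ell$ has $\langle u,v\rangle>\cos\theta+a$. Split these pairs into finitely many cells of diameter at most $a/2$. Within a cell, $Ne^{-D(u,v')}\ge N^{a\tau/2}$, so the cell has mass at most $CN^{-a\tau/4}\sqrt{\mathcal E}$.

Since $\ell-D\le\log N$, we conclude that $\int(\ell-D)_+^2\,d\mu_N\le C\sqrt{\mathcal E}$. By (1),

$$\int(D-\ell)_+\,d\mu_N+\mathcal E=\mathcal L-\ell+\int(\ell-D)_+\,d\mu_N\le C+C\mathcal E^{1/4}.$$

So $\mathcal E$ is bounded, and (3) follows.

**Step 4: the constant term.** Fix a finite Borel partition $\mathcal P$ of $\Gamma$ and $\epsilon>0$. Consider a pair at angle $\theta$ and a symmetric operator $W$ on $\{u,v\}^\perp$ with eigenvalues $|k_j|\le\cot\varphi$. Center a chart at this pair, with $Q$ diagonal in an eigenbasis of $W$. The corresponding Jacobian of $m\mapsto\zeta$ is

$$\prod_j\tfrac12\big(q_j(\cos\varphi+k_j\sin\varphi)+q_j^{-1}(\cos\varphi-k_j\sin\varphi)\big).$$

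Its infimum over $q_j>0$ is the density of $F$. Choose $Q$ so that the excess is less than $\epsilon$. By continuity, the same chart has this property at all nearby triples $(u,v,W)$, and the set of triples is compact.

We can therefore refine $\mathcal P$ into Borel sets $E_1,\dots,E_k$, each inside a chart $O_i$, on which the Jacobian of $\zeta_i$ exceeds the density of $F$ by at most $\epsilon$ almost everywhere. The area formula gives $\mathcal H^n(\zeta_i(E_i))\le F(E_i)+\epsilon\mathcal H^n(E_i)$, where pairs are identified with their midpoints. Put

$$f_i=(1+\epsilon)^{n/2}\big(F(E_i)+\epsilon\mathcal H^n(E_i)+\epsilon/k\big).$$

Choose compact sets $E_i'\subset E_i$ of total $\mu$-mass at least $1-\epsilon'$. Choose bounded open sets $Z_i\supset\zeta_i(E_i')$ with $(1+\epsilon)^{n/2}\mathcal H^n(Z_i)\le f_i$. Finally, choose disjoint open sets $V_i$ with $E_i'\subset V_i\subset O_i$ and $\zeta_i(\overline V_i)\subset Z_i$.

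Let $R_i=V_i\cap\{|D-\ell|\le t^{1/4}\}$. Let $p_i=\mu_N(R_i)$, and let $r_i$ be the mean of $D-\ell$ on $R_i$. By weak convergence and (3), $|p_i-\mu(E_i)|\le\epsilon'+o(1)$. The mass outside $\bigcup R_i$ is at most $\epsilon'+o(1)$, so by (3) it contributes at least $-C\sqrt{\epsilon'}-o(1)$ to $\int(D-\ell)\,d\mu_N$. By (5), Jensen's inequality and minimization over $r_i$,

$$\begin{aligned}\mathcal L-\ell&\ge\sum_i\Big(p_ir_i+(1-o(1))\frac{p_i^2e^{-r_i}}{f_i}\Big)-C\sqrt{\epsilon'}-o(1)\\&\ge\sum_ip_i\Big(1+\log\frac{p_i}{f_i}\Big)-C\sqrt{\epsilon'}-o(1).\end{aligned}$$

Let $N\to\infty$ and then $\epsilon'\to0$. Merge the $E_i$ back into $\mathcal P$ by the log-sum inequality, and let $\epsilon\to0$. This gives

$$\liminf(\mathcal L-\ell)\ge1+\sum_{E\in\mathcal P}\mu(E)\log\frac{\mu(E)}{F(E)}.$$

The trivial partition shows that $F(\Gamma)>0$. The supremum over $\mathcal P$ is the claimed bound. ∎

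### A.3 Proof of Lemma 2

Write $F'=F(\Gamma')$ and $D_0=\ell+\log(\alpha/F')$. Keep the latitudes $\psi_j$, and replace $\varphi$ by the angle $\varphi_N\to\varphi$ satisfying $t(1-\cos2\varphi_N)=D_0$. Sample the pairs independently, choosing sheet $j$ with probability $F_j/F'$ and the meridian $\xi$ uniformly.

Within sheet $j$ we have $D(u,v')=D_0+tb_j(1-\langle\xi,\xi'\rangle)$, where $b_j\to(F_j/\omega)^{2/n}$. By Laplace's method, the conditional mean of $e^{-D(u,v')}$ is $(1+o(1))e^{-D_0}(2\pi/t)^{n/2}/F_j$.

Between different sheets, $\operatorname{dist}(u,v')$ exceeds $\theta$ by a constant, so $e^{-D(u,v')}=o(1/N)$. The diagonal terms contribute at most $e^{-D_0}=o(1)$. The expectation of $\frac1N\sum_{i,j}e^{-D(u_i,v_j)}$ is thus $\alpha^2e^{\ell-D_0}/F'+o(1)=\alpha+o(1)$, and some sample does at least as well. ∎

### A.4 Proof of Theorem 3

If $\theta>60^\circ$, shorten every arc symmetrically to length $60^\circ$. The result is a $60^\circ$-layer by the triangle inequality. By (4), the measure $F/F_0$ on $\Sigma$ can only increase. So the inequality and its equality case both reduce to $\theta=60^\circ$.

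From now on, assume $45^\circ\le\theta\le60^\circ$ and $F(\Gamma)\ge F_0$. We must show that $F=F_0\mu_{e,\theta}$. Put $c=\cos\theta\ge\frac12$ and $\delta=\tan\varphi$, so that $\delta^2>\frac16$.

All implied constants below are absolute. We choose small absolute constants $\varepsilon_0\gg\kappa\gg\eta$, in this order, and then take $n$ large. When classifying pairs, we consider only regular pairs with $J(\varphi)J(-\varphi)>0$, since these carry $F$.

The plan is to bound the area of the pairs close to a CCEM by $F_0(1-\Lambda)$, for a deficit $\Lambda\ge0$, and then to show that the other pairs cannot make up this deficit.

**Step 1: choosing the axis.** For $e\in S$, write $z_e=\langle z,e\rangle$ and $z=\cos\lambda(z)\,\hat z+\sin\lambda(z)\,e$, with $\hat z\in S\cap e^\perp$ and $|\lambda|\le\pi/2$. Let $\sigma$ be the uniform probability measure on $S\cap e^\perp$. The volume element of $S$ is then $\omega\cos^n\!\lambda\,d\lambda\,d\sigma$. Define

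$$x(z)=\frac{z-z_ee}{\sqrt{c+z_e^2}}=r(z)\hat z,\qquad 0\le r(z)\le\sqrt2 .$$

For $u\in A$ and $v\in B$, Cauchy–Schwarz gives

$$\langle u,v\rangle-u_ev_e\le c+|u_ev_e|\le\sqrt{c+u_e^2}\sqrt{c+v_e^2},$$

so $\langle x(u),x(v)\rangle\le1$. Let $K\subset e^\perp$ be the convex hull of $x(A)$ and the centered ball of radius $\frac12$. Define $K'$ in the same way from $B$. Then $K'$ lies in the polar body $K^\circ$.

The centroid of $K$ is a continuous tangent vector field of $e\in S$, and it is even in $e$. If it never vanished, its normalization would be an even map $S\to S$ homotopic to the identity. This is impossible, because even maps have even degree. Fix $e$ for which the centroid is $0$.

The Blaschke–Santaló inequality states that, for a convex body with centroid $0$, the product $\operatorname{vol}(K)\operatorname{vol}(K^\circ)$ is at most its value for the unit ball. In terms of radial functions, this gives $\int\rho_K^{n+1}d\sigma\int\rho_{K'}^{n+1}d\sigma\le1$. Let $p$ and $q$ be the probability densities with respect to $\sigma$ proportional to $\rho_K^{n+1}$ and $\rho_{K'}^{n+1}$. Then

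$$\big(\rho_K(\xi)\rho_{K'}(\xi')\big)^{n+1}\le p(\xi)q(\xi')\qquad\text{for all }\xi,\xi'.\tag{6}$$

**Step 2: good pairs.** For a pair, let $e_T$ be the projection of $e$ onto $T$, and define $\varepsilon\ge0$ by

$$\varepsilon^2=1-\nu_e^2=m_e^2+|e_T|^2 .$$

Call the pair *good* if $\varepsilon\le\varepsilon_0$, and let its *type* be the sign of $\nu_e$. A good pair of type $\pm$ is within $O(\varepsilon)$ of $(\xi^\pm,\xi^\mp)$, both for $\xi=\hat u$ and for $\xi=\hat v$.

The map $m\mapsto\hat u$ is injective on good pairs. Indeed, suppose that $\hat u=\hat u'$.

- The two types agree, since otherwise $u$ would be close to $v'$.
- Between $u$ and $u'$, the inner products with $v$ and $v'$ strictly increase as one moves along the meridian toward the equator. So $u\ne u'$ would give $\langle u',v\rangle>c$ or $\langle u,v'\rangle>c$. Hence $u=u'$.
- The function $m''\mapsto\langle u(m''),v'\rangle$ on $\Sigma$ is now maximal at the density point $m$. Since $J(\varphi)>0$, this gives $v'\perp T$. Thus $v'$ lies in the plane of $u$ and $v$, at angle $\theta$ from $u$ and close to $v$. Hence $v'=v$.

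The same argument applies to $m\mapsto\hat v$.

Next put $Y_z=(z_e^2-\sin^2\varphi)/\cos^2\varphi$. Then

$$\frac{\cos^2\lambda(z)}{\cos^2\varphi}=1-Y_z,\qquad r(z)^2=\frac{1-Y_z}{1+Y_z},\qquad Y_u,Y_v=m_e^2\pm2\delta m_e\nu_e-\delta^2\varepsilon^2 .$$

For a good pair, this gives $\log(r(u)r(v))=O(\varepsilon^2)$. Setting $G=\cos\lambda(u)\cos\lambda(v)/\cos^2\varphi$, we also get

$$\begin{aligned}\log\frac G{(r(u)r(v))^{2/3}}&=\sum_{z=u,v}\Big(\tfrac16\log(1-Y_z)+\tfrac13\log(1+Y_z)\Big)\\&=\big(\tfrac13-2\delta^2\big)m_e^2-\tfrac13\delta^2\varepsilon^2+O(\varepsilon^3)\le-\frac{\varepsilon^2}{20}.\end{aligned}\tag{7}$$

The differential of $z\mapsto\hat z$ is the projection orthogonal to the meridian, divided by $\cos\lambda(z)$. So the Jacobian of $m\mapsto\hat u$ is

$$J_u=\frac{J(\varphi)}{\cos^n\lambda(u)}\sqrt{1-\frac{|e_T|^2}{\cos^2\lambda(u)}}=\frac{J(\varphi)}{\cos^n\lambda(u)}\,e^{O(\varepsilon^2)}.$$

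The same formula holds for $J_v$, with $J(-\varphi)$. We now use (7), then (6) with $r(u)\le\rho_K(\hat u)$ and $r(v)\le\rho_{K'}(\hat v)$, and then AM–GM. For large $n$,

$$\begin{aligned}\frac\omega{F_0}\frac{dF}{d\mathcal H^n}=\sqrt{J_uJ_v}\,G^{n/2}e^{O(\varepsilon^2)}&\le\sqrt{J_uJ_v}\,\big(p(\hat u)q(\hat v)\big)^{1/3}e^{-n\varepsilon^2/50}\\&\le\frac{J_u(1+2p(\hat u))+J_v(1+2q(\hat v))}6\,e^{-n\varepsilon^2/50}.\end{aligned}$$

Set $w_A(\xi)=e^{-n\varepsilon^2/50}$ if $\xi=\hat u$ for a good pair, and $w_A(\xi)=0$ otherwise. Define $w_B$ in the same way from $\hat v$. Injectivity and the area formula give

$$\frac{F(\text{good})}{F_0}\le1-\Lambda,\qquad\Lambda=\frac16\int\big[(1+2p)(1-w_A)+(1+2q)(1-w_B)\big]d\sigma.\tag{8}$$

Call a pair *core* if $\varepsilon\le\eta$. Let $\Omega$ be the set of directions $\hat u$ and $\hat v$ of core pairs. Outside $\Omega$ we have $w_A,w_B\le\frac12$ for large $n$, so

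$$\int_{\Omega^c}(1+p+q)\,d\sigma\le6\Lambda.\tag{9}$$

For each $\xi\in\Omega$, one of the points $\xi^\pm$ is within $O(\eta)$ of $A$, and the other is within $O(\eta)$ of $B$.

**Step 3: the remaining pairs.** We divide the pairs that are not good into three classes.

*Tilted pairs: $|\lambda(m)|\le\kappa$.* Here $|u_e|,|v_e|\le\kappa+\sin\varphi\sqrt{1-\varepsilon_0^2}\le\sin\varphi-\kappa$. Let $z$ be within $\eta$ of $u$. Then $\hat z\notin\Omega$, since otherwise $\operatorname{dist}(u,B)\le\theta-\kappa+O(\eta)<\theta$.

The map $x$ is $O(1)$-Lipschitz and $K$ contains the ball of radius $\frac12$, so $r(z)\le(1+O(\eta))\rho_K(\hat z)$. Also $Y_z\le-\kappa/5$. Hence

$$1\le\frac{\cos\lambda(z)}{\cos\varphi}=r(z)\sqrt{1+Y_z}\le e^{-\kappa/20}\rho_K(\hat z).$$

These points $z$ therefore fill a volume of at most $\pi F_0e^{-\kappa n/20}\int_{\Omega^c}\rho_K^{n+1}d\sigma$. The same holds near the endpoints $v$, with $K'$ in place of $K$. Applying (2) on $(\varphi-\eta,\varphi)$, and then (6) and (9), gives

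$$F(\text{tilted})/F_0\le(6\pi/\eta)\,e^{-\kappa n/20}\Lambda\le\Lambda/4 .$$

*Shifted pairs: $\kappa<|\lambda(m)|\le\theta-\kappa$.* Every midpoint has distance at least $\varphi$ from $A\cup B$, by the triangle inequality. If $z$ is within $\eta$ of $m$, then $\hat z\notin\Omega$, since otherwise this distance would be at most $\varphi-\kappa+O(\eta)$. Applying (2) on $(0,\eta)$ and then (9) gives

$$\frac{F(\text{shifted})}{F_0}\le\frac\pi\eta\Big(\frac{\cos(\kappa-\eta)}{\cos\eta}\Big)^n\sigma(\Omega^c)\le\frac\Lambda4 .$$

*Polar pairs: $|\lambda(m)|>\theta-\kappa$.* Since $\cos\theta<0.708$, applying (2) on $(0,\eta)$ gives

$$\frac{F(\text{polar})}{F_0}\le\frac\pi\eta\Big(\frac{\cos(\theta-\kappa-\eta)}{\cos\eta}\Big)^n\le0.71^n .$$

Combining the first two bounds with (8), we obtain

$$1\le\frac{F(\Gamma)}{F_0}\le1-\frac\Lambda2+\frac{F(\text{polar})}{F_0}.\tag{10}$$

**Step 4: the core is dense and has one type.** By (9) and (10), $\sigma(\Omega^c)\le12\cdot0.71^n$. A cap of fixed radius $\alpha<90^\circ$ has measure $(\sin\alpha)^{n+o(n)}$, and $\sin46^\circ>0.719$. So $\Omega^c$ has smaller measure than a $46^\circ$ cap, and every such cap meets $\Omega$.

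Split $\Omega=\Omega_+\cup\Omega_-$ by type. For $\xi\in\Omega_+$ and $\xi'\in\Omega_-$, we have $\langle\xi^+,\xi'^+\rangle\le c+O(\eta)$. Hence

$$\langle\xi,\xi'\rangle\le1-2\delta^2+O(\eta)<\cos46^\circ .$$

Suppose that both sets are nonempty, and take the one of smaller measure. Its $46^\circ$-neighborhood adds only points of $\Omega^c$. By Lévy's isoperimetric inequality, it adds at least as much measure as it would for a cap of equal measure. For a cap of measure at most $\frac12$, the added set is a band of width $46^\circ$, whose measure is at least that of a $46^\circ$ cap. This is a contradiction.

After replacing $e$ by $-e$ if necessary, all core pairs have type $+$. The symmetry $(u,v,e)\mapsto(v,u,-e)$ preserves this property and exchanges northern and southern polar pairs. So it suffices to treat northern ones.

For a northern polar pair, $\beta:=\lambda(v)>\varphi-\kappa\ge22^\circ$. Choose $\xi\in\Omega$ within $46^\circ$ of $\hat v$, or arbitrarily if $v=e$. Since $\xi^+$ is within $O(\eta)$ of $A$,

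$$\sin\beta\sin\varphi+\cos\beta\cos\varphi\cos46^\circ\le c+O(\eta).\tag{11}$$

Note that $\cos\varphi\cos46^\circ>0.6$.

**Step 5: in case (ii) there are no polar pairs.** The left side of (11) is concave in each of $\beta$ and $\varphi$. It exceeds $0.73$ at the four corners of $[22^\circ,43^\circ]\times[22.5^\circ,30^\circ]$, and hence on the whole rectangle. Since $c<0.708$, a northern polar pair must have $\beta>43^\circ$.

Let $f(z)=\langle y,z\rangle+az_e+a_0$ separate $\Gamma$, with $y\perp e$ and $|y|^2+a^2=1$. Evaluate $f$ at $\xi^+$ for some $\xi\in\Omega$ within $46^\circ$ of $-y$, and at $\xi'^-$ for some $\xi'\in\Omega$ within $46^\circ$ of $y$. This gives

$$a_0+a\sin\varphi\ge0.6|y|-O(\eta),\qquad a_0-a\sin\varphi\le-0.6|y|+O(\eta).$$

Hence $a\ge1.2|y|-O(\eta)$, which forces $a\ge|y|$ and $a\ge0.7$. For a northern polar pair we would then have

$$f(v)\ge a(\sin\beta-\sin\varphi)-|y|(\cos\beta-0.6)-O(\eta)\ge0.18a-0.14|y|-O(\eta)>0 .$$

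This contradicts $f\le0$ on $B$.

**Step 6: for $\theta=60^\circ$, the polar pairs have area at most $F_0\Lambda/4$.** Since $\sin\beta\ge1-\cos\beta$, (11) now gives $\cos\beta=O(\eta)$. Let $R=O(\eta)$ be the supremum of $\operatorname{dist}(v,e)$ over northern polar pairs.

Apply (2) on $(\varphi-R',\varphi)$ for small $R'>R$, using $|X_+|\le\pi\omega$ and $|X_-|\le\omega(2R')^{n+1}$. Letting $R'\downarrow R$ gives

$$\frac{F(\text{northern polar})}{F_0}\le8\sqrt\pi\,\Big(\frac2{\sqrt3}\Big)^n(2R)^{(n-5)/2}R^2\le2^{-n}R^2 .$$

If $R=0$, this area vanishes. Otherwise, choose such a point $v$ with $R_1=\operatorname{dist}(v,e)\ge R/2$. Every core pair $(u',v')$ with $\hat u'$ within $60^\circ$ of $\hat v$ satisfies

$$\tfrac12\ge\langle u',v\rangle\ge u'_e\cos R_1+0.4\sin R_1\ge u_e'+\tfrac14R_1\ge\tfrac12-2\varepsilon'+\tfrac18R .$$

So $\varepsilon'\ge R/16$ for these pairs. On this $60^\circ$ cap, for large $n$,

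$$1-w_A\ge\min\big(\tfrac12,\,1-e^{-nR^2/12800}\big)\ge R^2 .$$

Since $\sin60^\circ>0.8$, the definition of $\Lambda$ gives $\Lambda\ge0.8^nR^2$. The northern polar pairs thus have area at most $F_0\Lambda/8$, and so do the southern ones.

**Step 7: conclusion.** In both cases, (10) forces $\Lambda=0$ and $F(\Gamma)=F_0$. Thus $w_A=1$ almost everywhere, which means that $(\xi^+,\xi^-)\in\Gamma$ for almost every $\xi$. Since $\Gamma$ is closed, it contains the support of $\mu_{e,\theta}$. This set already has area $F_0$, so $F=F_0\mu_{e,\theta}$. ∎

### A.5 Proof of Theorem 4

Let $\mu$ be an optimal limit with support $\Gamma$.

**(a)** If $u-v$ is constant, then $\nu$ is a constant vector $e$ and $\Gamma\subset\operatorname{supp}\mu_{e,\theta}$. Hence $F(\Gamma)\le F_0$, which contradicts Theorem 1 and Example 1.

**(b)** Here $h=\pi/4-\theta>0$. Suppose that $\Gamma$ is separable. Then one modality lies in a closed hemisphere. By symmetry we may assume $\operatorname{dist}(e,B)\ge\pi/2$ for some $e$, and then $\operatorname{dist}(e,A)\ge\pi/2-\theta$.

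Let $\Gamma'$ be the sheet with $v$ at distance $h$ from $e$ and $u$ at distance $\theta+h$ from $e$. Every cross-modal distance between $\Gamma$ and $\Gamma'$ is at least $\theta+h$.

By (3), there is $C_1>0$ such that at least half of the pairs of each minimizer have $D\ge\ell-C_1$. Fix $0<\alpha<\frac12$ and delete $\lfloor\alpha N\rfloor$ pairs: first the $o(N)$ pairs farther than $h/2$ from $\Gamma$, and then pairs with $D\ge\ell-C_1$. By (3), the deleted pairs contributed at least $-C_1\alpha-o(1)$ to $\int(D-\ell)\,d\mu_N$. Their contribution to $\mathcal E$ was nonnegative.

Replace them by the pairs of Lemma 2 for $\Gamma'$. The interaction between old and new pairs is $o(1)$, so the loss increases by at most

$$\alpha\Big(C_1+1+\log\frac\alpha{F(\Gamma')}\Big)+o(1).$$

This is negative for small $\alpha$ and large $N$, which contradicts minimality.

**(c)** As $\tau\to\infty$ we have $\theta\to0$. The area of a maximal stack with spacing $\theta(1+\theta)$ is a Riemann sum, equal to $(1-o(1))|S|/\theta$. Proposition 1(b) gives $F(\Gamma)\le|S|/\theta$. By Theorem 1, uniformly over optimal limits,

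$$\theta F(\Gamma)\to|S|\qquad\text{and}\qquad\operatorname{KL}\big(\mu\,\|\,F/F(\Gamma)\big)\to0 .$$

Let $f$ be affine with unit gradient, and put $E_f=\{(u,v)\in\Gamma:f(u)f(v)\le0\}$. The arcs of $E_f$ lie in $S\cap\{|f|\le\theta\}$, whose volume tends to $0$ uniformly in $f$. Proposition 1(b) gives $F(E_f)/F(\Gamma)\to0$, and Pinsker's inequality gives $\sup_f\mu(E_f)\to0$.

For fixed $\tau$, pass to a subsequence along which $\operatorname{err}_N$ tends to its lower limit, $\mu_N\to\mu$, and the optimal half-spaces converge to $\{f\ge0\}$. A pair with both endpoints on the same side contributes exactly one error. Hence

$$\tfrac12\big(1-\mu(E_f)\big)\le\liminf_N\operatorname{err}_N\le\tfrac12,$$

where the upper bound comes from a half-space containing $S$. Letting $\tau\to\infty$ completes the proof. ∎
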